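# NECESSARY AND SUFFICIENT CONDITIONS ON A RESAMPLING DESIGN FOR THE STRONG LAW OF LARGE NUMBERS AND THE LAW OF THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A sequence of resampling designs turns one stream of data into a sequence of estimates of the mean prediction error. For any fixed learning set size, we determine the design sequences along which these estimates converge almost surely for all bounded, almost everywhere continuous kernels. Nothing is assumed about the designs. The criterion is combinatorial: there must be families of disjoint index sets, the $j$-th having many more than $\log j$ members, such that every sign pattern which is balanced along these families is balanced along the designs. Necessity follows from a structure theorem for suprema of Bernoulli chaoses of any order whose coefficients come from a design. We also give a necessary and sufficient condition for the Law of the Iterated Logarithm, for designs that attain the leave-$p$-out variance and obey a mild bound on replication. Both problems were posed by Fuchs and Krautenbacher.

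*Mathematics Subject Classification.* 60F15, 60G17, 62G09, 62G20.

*Key words and phrases.* Incomplete U-statistic, cross-validation, design, strong law, Bernoulli chaos.

## 1. Introduction

The subject of this paper is the almost sure behavior of resampling estimators of the prediction error. Fuchs and Krautenbacher [3] regard such an estimator as an incomplete U-statistic with a partly symmetric kernel. They derive a Weak Law of Large Numbers and a Central Limit Theorem from the overlap frequencies of the learning sets. In their introduction, they ask which conditions on the design are necessary or sufficient for the Strong Law of Large Numbers and for the Law of the Iterated Logarithm.

Overlap frequencies cannot decide these questions. Two design sequences may be isomorphic at every sample size, and give every observation the same weight, while only one of them obeys the Strong Law (Example 1). What matters is how the designs for different sample sizes lie relative to each other.

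Let us recall what is known. For complete U-statistics, both laws are classical [6, 14]. For incomplete and weighted ones there are sufficient conditions [11]. The simplest comes from McDiarmid's inequality [9]: it is enough that no observation enter more than a fraction $o(1/\log n)$ of the elementary estimators. Recent work on designs [10, 12] treats variances and convergence in distribution.

Even for linear statistics, the question of necessity is an old one. It asks which summability methods have the Borel property. Hill [4] gave a sufficient condition of Borel–Cantelli type, and a complete answer can be extracted from the theorem of Bednorz and Latała [1] on Bernoulli processes. A resampling estimator, however, is not linear, and its linear part does not decide the matter. One needs to understand suprema of chaoses of higher order. For these we know of no counterpart of [1]; see the chapter on Gaussian chaos in [16].

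Our main result, Theorem 2, settles the question for every order. Call a family $M$ of pairwise disjoint small index sets a *matching*. If the indices carry random signs, then the products of the signs over the members of $M$ are independent. Their average therefore tends to zero almost surely along any sequence of matchings with $|M_j|/\log j\to\infty$. We prove that this is the only possible cause of a Strong Law:

> A design sequence obeys the Strong Law if and only if there is such a sequence of matchings whose balance forces the balance of the designs, for every deterministic sign pattern.

The second result, Theorem 3, concerns designs satisfying the conditions of the Central Limit Theorem of [3]. Under a replication bound that is stronger than those conditions by a logarithmic factor, it characterizes the Law of the Iterated Logarithm by the metric entropy of the designs. In an explicit family, the conditions of [3] require the number of fits to be of larger order than $n$, whereas the Law of the Iterated Logarithm requires larger order than $n\log n/\log\log n$.

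The new ingredient is a dichotomy (Lemma 1). A set of sign patterns is either detected by few matchings, or fair coins can be made to imitate one of its members in all moments of low order. Its proof uses a cavity computation, a device from spin glass theory [15]. We apply the dichotomy on many scales at once, and use [1] to locate the scales. Averaging over disjoint index sets goes back to Hoeffding [7]. Explaining a small supremum by a small family of witnesses is an idea of Talagrand, carried out for selector processes by Park and Pham [13]. Theorem 3 is closer to existing technique: it adapts the Gaussian comparison of maxima from [2], which Koike [8] extended to homogeneous sums.

The results have limits. The learning set size is fixed and the kernels are bounded. The criterion of Theorem 2 asserts the existence of a certificate and is not an algorithm for finding one. Continuity almost everywhere cannot be dropped from that theorem (Example 2), and we do not characterize the smaller class of designs that work for all measurable kernels.

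Section 2 fixes the notation. Section 3 proves the structure theorem for finite families of designs. Sections 4 and 5 contain the two laws, and Section 6 gives examples.

## 2. The set-up

2.1. **The estimator.** Let $Z_1,Z_2,\dots$ be independent observations with law $P$ on a separable metric space $\mathscr Z$. Fix the learning set size $g\ge1$. A *kernel* is a bounded measurable function $\Gamma$ on $\mathscr Z^{g+1}$ that is symmetric in its first $g$ arguments. We write $\Gamma(S;a)$ for its value on the learning observations $(Z_i)_{i\in S}$ and the test observation $Z_a$, and put $\Theta=\mathbb E\,\Gamma$. Typically, $\Gamma$ is the loss of a fitted model or a difference of two losses.

For each $n>g$, a *design* $\mathscr T_n$ is a non-empty collection of pairs $(S,a)$ with $S\subset\{1,\dots,n\}$, $|S|=g$ and $a\in\{1,\dots,n\}\setminus S$. The estimator is

$$\widehat\Theta_n=\frac1{|\mathscr T_n|}\sum_{(S,a)\in\mathscr T_n}\Gamma(S;a).$$

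As in [3], a design is *test-complete* if each of its $K_n$ learning sets is paired with all $n-g$ possible test indices.

2.2. **Sign patterns and matchings.** Let $I$ be a countable set and $k\ge1$. A *sign pattern* is an element $y\in\{-1,1\}^I$, and $y_B=\prod_{i\in B}y_i$. The letter $x$ always denotes a pattern of independent fair signs.

**Definition 1.** A *weighting* is a finitely supported probability distribution on the $k$-subsets of $I$, which we call blocks. Let $p(B)$ be the probability that the block contains $B$, and put

$$A_d(y)=\binom kd^{-1}\sum_{|B|=d}p(B)\,y_B,\qquad d=1,\dots,k.$$

A pattern $y$ is *balanced* along a sequence of weightings if their polynomials satisfy $A_{n,d}(y)\to0$ for every $d$.

The elementary symmetric polynomials span the symmetric functions of $k$ signs. Hence balance means that, for each $c$, the share of blocks with exactly $c$ plus signs tends to $\binom kc2^{-k}$.

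Put $w_i=p(\{i\})/k$. Then $w$ is a probability vector and $A_1(y)=\langle w,y\rangle$. The coefficients of $A_d$ are non-negative and sum to one, and

$$\binom kd^{-1}\sum_{|B|=d,\ B\ni i}p(B)=d\,w_i.\tag{1}$$

**Definition 2.** A *matching* is a finite non-empty family $M$ of pairwise disjoint non-empty subsets of $I$, each of size at most $k$. Its *bias* at $y$ is

$$\beta_M(y)=\frac1{|M|}\sum_{B\in M}y_B.$$

A design defines a weighting with $I=\mathbb Z\setminus\{0\}$ and $k=g+1$: we give equal weight to the blocks $S\cup\{-a\}$. The index $i$ stands for observation $i$ in its learning role, and $-i$ for the same observation in its test role.

2.3. **Two results from the literature.** For a finite subset $T$ of a Euclidean space, let

$$\gamma_2(T)=\inf\ \max_{v\in T}\sum_{s\ge0}2^{s/2}\operatorname{dist}(v,T_s),$$

where the infimum runs over subsets $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$. There is a universal constant $C_0$ with the following properties.

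* *Majorizing measure theorem* [16]. For a standard Gaussian vector $\xi$,
$$C_0^{-1}\gamma_2(T)\le\mathbb E\max_{v\in T}\langle v,\xi\rangle\le C_0\gamma_2(T).$$
* *Bednorz–Latała theorem* [1], combined with the preceding one. If $\mathbb E\max_{w\in T}\langle w,x\rangle\le\delta$, then $T\subset T'+T''$, where $\|u\|_1\le C_0\delta$ for all $u\in T'$ and $\gamma_2(T'')\le C_0\delta$.

## 3. The structure of families with small maximal bias

3.1. **Detection or imitation.** Fix $\eta\in(0,1]$. We say that a matching $M$ *catches* $y$ if $|\beta_M(y)|>\eta$. Put $C_1=12(4k)^k$.

**Lemma 1.** *Let $m,h\ge1$ be integers, $|V|\le m$, $Y\subset\{-1,1\}^V$ and $0<\rho\le\eta/(8k)$. At least one of the following holds.*

*(a) There are at most $2m\eta^{-1}e^{3\rho m}$ matchings in $V$, each with $h$ members, such that every $y\in Y$ is caught by one of them.*

*(b) There are probability distributions $\pi_x$ on $Y$, indexed by $x\in\{-1,1\}^V$, with the following property. Draw $x$ uniformly and then $y$ from $\pi_x$. For every possible outcome $y$ there are numbers $q_i\in[0,1]$ with $\sum_{i\in V}q_i\le2kh$ such that*

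$$\big|\rho^{-|B|}\,\mathbb E(x_B\mid y)-y_B\big|\le C_1\min\Big(1,\ \eta+\sum_{i\in B}q_i\Big)\tag{2}$$

*for all $B\subset V$ with $1\le|B|\le k$.*

*Proof.* Put $\zeta=\eta e^{-3\rho m}$. Suppose that for every non-empty subset of $Y$, some matching with $h$ members catches more than a fraction $\zeta$ of it. Since $|Y|\le2^m$, removing caught patterns greedily exhausts $Y$ within $\lceil m/\zeta\rceil$ steps. This gives (a).

Otherwise, there is a non-empty $Y'\subset Y$ of which every such matching catches a fraction at most $\zeta$. Let $\pi$ be uniform on $Y'$ and define

$$\pi_x(y)\ \propto\ \pi(y)\prod_{i\in V}(1+\rho x_iy_i).$$

Write $\langle\cdot\rangle_x$ for the mean under $\pi_x$.

*Step 1: most moments of $\pi_x$ are small.* Since $(1+\rho)/(1-\rho)\le e^{3\rho}$, we have $\pi_x\le e^{3\rho m}\pi$. Thus a matching $M$ with $h$ members catches a set of $\pi_x$-probability at most $\eta$, and $|\langle\beta_M\rangle_x|\le2\eta$.

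Consequently, there are no $h$ disjoint non-empty sets $C$ of size at most $k$ with $\langle y_C\rangle_x>2\eta$. The same holds for $\langle y_C\rangle_x<-2\eta$. Choose a maximal disjoint family of each kind, and let $E_x$ be the union of their members. Then $|E_x|\le2kh$, and

$$|\langle y_C\rangle_x|\le2\eta\qquad\text{if }1\le|C|\le k\text{ and }C\cap E_x=\emptyset.\tag{3}$$

We put $q_i=\mathbb P(i\in E_x\mid y)$.

*Step 2: the cavity computation.* Fix $y\in Y'$ and $B$ with $|B|=d\le k$. Fix $x$ outside $B$, and let $\pi^B$ be defined like $\pi_x$ but without the factors with $i\in B$. Let $\omega_C$ be the mean of the product over $C$ under $\pi^B$, and let $\omega=\max_{\emptyset\ne C\subset B}|\omega_C|\le1$. As a function of $(x_i)_{i\in B}$,

$$\pi_x(y)=\pi^B(y)\,Q,\qquad Q=\frac FD,$$

where

$$F=\prod_{i\in B}(1+\rho x_iy_i),\qquad D=1+\sum_{\emptyset\ne C\subset B}\rho^{|C|}\omega_Cx_C.$$

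For $f=\sum_{C\subset B}\hat f(C)x_C$, put $\|f\|=\sum_C(4k\rho)^{-|C|}|\hat f(C)|$. This norm is submultiplicative because $4k\rho\le1$. We have

$$\|F\|\le e^{1/4}\le\tfrac43,\qquad\|D-1\|\le(e^{1/4}-1)\,\omega\le\tfrac13\omega.$$

The geometric series gives $\|1/D-1\|\le\omega/2$, and so $\|Q-F\|\le\omega$. Since $\hat F(B)=\rho^dy_B$ and $\hat F(\emptyset)=1$, it follows that

$$|\hat Q(B)-\rho^dy_B\hat Q(\emptyset)|\le2(4k\rho)^d\,\omega.$$

Averaging over $x$, first inside $B$ and then outside, we obtain

$$\big|\mathbb E\big[(x_B-\rho^dy_B)\,\pi_x(y)\big]\big|\le2(4k\rho)^d\,\mathbb E\big[\pi^B(y)\,\omega\big].\tag{4}$$

*Step 3: return to $\pi_x$.* The ratio $\pi_x/\pi^B$ lies between $e^{-3k\rho}$ and $e^{3k\rho}$. It is therefore at least $1/2$ and within $\eta$ of one. Hence $\pi^B\le2\pi_x$ and $|\omega_C-\langle y_C\rangle_x|\le\eta$. By (3), for every $x$,

$$\omega\le\min\big(1,\ 3\eta+\mathbb 1_{B\cap E_x\ne\emptyset}\big).$$

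Insert these bounds into (4) and divide by $\rho^d\,\mathbb E\,\pi_x(y)$. This gives (2). □

The important feature of (2) is that the error in $\mathbb E(x_B\mid y)$ carries the same factor $\rho^{|B|}$ as the main term. We may therefore take $\rho$ as small as we like after $\eta$ has been chosen.

3.2. **Locating the weights.** The next lemma is our only use of [1].

**Lemma 2.** *For $\alpha,\eta\in(0,1]$ and an integer $j_0\ge1$, there is $\delta>0$ with the following property. Let $\mathscr W$ be a finite set of probability vectors on a finite set $I$ with $\mathbb E\max_{w\in\mathscr W}|\langle w,x\rangle|\le\delta$. Then there are families $\mathscr U_j$, $j>j_0$, each consisting of at most $\exp(\alpha2^j)$ sets of size $\min(2^j,|I|)$, such that every $w\in\mathscr W$ satisfies*

$$w\le r+\sum_{j>j_0}a_j2^{-j}\,\mathbb 1_{U_j}\tag{5}$$

*for some $U_j\in\mathscr U_j$, some $a_j\ge0$ with $\sum a_j\le17$, and some $r\ge0$ with $\|r\|_1\le\eta$.*

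*Proof.* Apply the Bednorz–Latała theorem to $\mathscr W\cup\{0\}$, and translate the two parts in opposite directions so that both contain $0$. We obtain sets $T_s$ with $T_0=\{0\}$ and $|T_s|\le2^{2^s}$, and decompositions $w=u+v$, such that

$$\|u\|_1\le C\delta,\qquad\sum_s2^{s/2}\operatorname{dist}(v,T_s)\le C\delta,$$

with $C$ universal. Choose an integer $s_0\ge j_0$ with $2^{-s_0}\le\alpha$. For $j\ge j_0$, let $v^j$ be a point of $T_{\max(j-s_0,0)}$ nearest to $v$, and put $e_j=\|v-v^j\|_2$. If $\delta$ is small in terms of $s_0$ and $\eta$, then

$$\|u\|_1\le\eta/2,\qquad\|v\|_1\le2,\qquad\sum_{j\ge j_0}2^{j/2}e_j\le\eta/4.$$

For $j>j_0$, let $U_j$ consist of the $\min(2^j,|I|)$ coordinates where $|v^j|$ is largest, with ties broken in a fixed order. There are at most $\exp(\alpha2^j)$ possibilities for $v^j$, and hence for $U_j$. Put $U_{j_0}=\emptyset$.

Let $v^*(l)$ be the $l$-th largest of the $|v_i|$, or zero if $l>|I|$, and put

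$$t_j=v^*(2^{j-1})+2^{1-j/2}e_j.$$

Fewer than $2^{j-1}$ coordinates have $|v_i|>v^*(2^{j-1})$, and at most $2^{j-2}$ have $|v_i-v_i^j|>2^{1-j/2}e_j$. Thus $|v^j_i|\le t_j$ outside $U_j$. This also holds for $j=j_0$, because $v^{j_0}=0$.

Given $i$, let $j$ be the first index with $i\in U_j$. Then $|v_i|\le t_{j-1}+|v_i-v_i^{j-1}|$. This proves (5) with

$$a_j=2^jt_{j-1},\qquad r=|u|+\sum_{j>j_0}\mathbb 1_{U_j}|v-v^{j-1}|.$$

By the Cauchy–Schwarz inequality, $\|r\|_1\le\eta/2+\sum_{j>j_0}2^{j/2}e_{j-1}\le\eta$. Finally, $\sum_{l\ge0}2^lv^*(2^l)\le2\|v\|_1\le4$, so $\sum a_j\le16+\eta$. □

3.3. **The structure theorem.**

**Theorem 1.** *For every $k\ge1$ and $\varepsilon\in(0,1)$ there is $\eta>0$ such that, for every integer $R\ge1$, there is $\delta>0$ with the following property. Let $\mathscr F$ be a finite family of weightings with*

$$\mathbb E\max_{\mathscr F}\max_{d\le k}|A_d(x)|\le\delta.\tag{6}$$

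*Then there is a finite family $\mathscr M$ of matchings with*

$$\sum_{M\in\mathscr M}e^{-|M|/R}\le\frac1R\tag{7}$$

*such that every sign pattern $y$ with $|\beta_M(y)|\le\eta$ for all $M\in\mathscr M$ satisfies $\max_{\mathscr F}\max_d|A_d(y)|\le\varepsilon$.*

*Proof.* We may assume that $I$ is finite. Put $C_2=k(1+C_1)^k$, and choose in turn

$$\eta=\frac{\varepsilon}{6kC_2},\qquad H=6R,\qquad L=\Big\lceil\frac{17\,(\log_2(4kH)+2)}{\eta}\Big\rceil,$$

$$\alpha=2^{-L-1},\qquad\rho=\min\Big(\frac\alpha3,\frac\eta{8k}\Big).$$

Take $j_0\ge L$ so large that $2^{L+2}u/\eta\le e^u$ for all integers $u\ge2^{j_0-L}$, and that the sum of $e^{-u}$ over these integers is at most $1/R$. Finally, take $\delta<\rho^k\varepsilon/2$ small enough for Lemma 2. Fix a representation (5) for the vector $w$ of each weighting in $\mathscr F$.

*Step 1: layers.* Fix a weighting. For an offset $b\in\{0,\dots,L-1\}$, put $c_t=j_0-b+tL$. Each $j>j_0$ lies in exactly one interval $(c_{t-1},c_t]$ with $t\ge1$. Write $l_b(j)=j-c_{t-1}$ for its position there.

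As $b$ varies, $l_b(j)$ takes each value $1,\dots,L$ once. Moreover, $\sum_{l\ge1}\min(1,4kH2^{-l})\le\log_2(4kH)+2$. By averaging, we can therefore assign to the weighting an offset $b$ with

$$\sum_ja_j\min\big(1,\ 4kH2^{-l_b(j)}\big)\le\eta.\tag{8}$$

For this offset, define $W_0=\emptyset$ and, for $t\ge1$,

$$W_t=\bigcup_{j_0<j\le c_t}U_j,\qquad V_t=W_t\setminus W_{t-1},\qquad m_t=2^{c_t+1},\qquad h_t=H2^{c_{t-1}}.$$

Then $|V_t|\le|W_t|\le m_t$. Fix $T$ so large that the layers $V_1,\dots,V_T$ partition $I$ for every weighting. Empty layers are allowed.

*Step 2: a tree.* Suppose that a weighting in $\mathscr F$ and a pattern $y$ satisfy $\max_d|A_d(y)|>\varepsilon$. Their *record* is the sequence

$$(b;\,V_1,y^1,\dots,V_T,y^T),$$

where $b$ and the $V_t$ belong to the weighting and $y^t$ is the restriction of $y$ to $V_t$. A *node* of depth $t$ is an initial segment of a record that ends with $V_t$.

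We classify the nodes by backward induction. For a node $\nu$ of depth $T$, let $Y(\nu)$ be the set of those $y^T$ that complete it to a record. For depth $t<T$, let $Y(\nu)$ be the set of those $y^t$ for which some node $(\nu,y^t,V_{t+1})$ is live. Call $\nu$ *dead* if $Y(\nu)$ satisfies alternative (a) of Lemma 1 with the parameters $V_t,m_t,h_t$, and *live* otherwise. At each dead node, choose matchings as in (a). Let $\mathscr M$ be the family of all of them.

*Step 3: counting.* Fix $b$ and $t$, and put $u=2^{c_{t-1}}$. A node of depth $t$ is determined by the sets $U_j$ with $j\le c_t$ and by the signs on $W_{t-1}$. So there are at most $e^{\alpha m_t}2^{2u}\le e^{3u}$ such nodes. Each contributes at most $2m_t\eta^{-1}e^{3\rho m_t}\le e^{2u}$ matchings, and each of these has $6Ru$ members.

Their total contribution to (7) is at most $e^{-u}$. Different pairs $(b,t)$ give different integers $u\ge2^{j_0-L}$. This proves (7).

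*Step 4: the case in which all nodes of depth one are dead.* Given a record, let $\nu$ be its last dead node, of depth $t$. Either $t=T$ or the next node is live. In both cases $y^t\in Y(\nu)$, so a matching in $\mathscr M$ catches $y$. This is the assertion of the theorem.

*Step 5: no node of depth one is live.* Suppose that one is. Starting there, we use fair signs $x$ to select a record. At a live node $\nu$ of depth $t$, alternative (b) of Lemma 1 holds. We apply it to the restriction of $x$ to $V_t$ and draw $y^t\in Y(\nu)$. If $t<T$, we pass to a live node $(\nu,y^t,V_{t+1})$ chosen by a fixed rule. This produces a random record $\mathscr R$.

Given $x$, the probability of any possible record is a product of $T$ factors, and the $t$-th factor depends on $x$ only through that record's layer $V_t$. Hence, given $\mathscr R$, the restrictions of $x$ to the layers are independent, and each satisfies (2). Collect the numbers $q_i$ of all layers into one vector $q$. A set $B$ with $|B|\le k$ meets at most $k$ layers, so multiplying the estimates (2) gives

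$$\big|\rho^{-|B|}\,\mathbb E(x_B\mid\mathscr R)-y_B\big|\le C_2\Big(\eta+\sum_{i\in B}q_i\Big),\tag{9}$$

where $y$ is the pattern of $\mathscr R$.

As a function of $\mathscr R$, choose a weighting that has this record and a degree $d$ with $|A_d(y)|>\varepsilon$. If $c_{t-1}<j\le c_t$, then $U_j\subset W_t$, and therefore

$$2^{-j}\sum_{i\in U_j}q_i\le\min\Big(1,\ 2^{-j}\sum_{s\le t}2kh_s\Big)\le\min\big(1,\ 4kH2^{-l_b(j)}\big).$$

Together with (5) and (8), this yields $\langle w,q\rangle\le2\eta$. Now (1) and (9) give

$$\big|\rho^{-d}\,\mathbb E(A_d(x)\mid\mathscr R)-A_d(y)\big|\le C_2(\eta+2k\eta)\le\varepsilon/2.$$

Thus $|\mathbb E(A_d(x)\mid\mathscr R)|\ge\rho^k\varepsilon/2>\delta$ for every possible $\mathscr R$. This contradicts (6). □

## 4. The Strong Law of Large Numbers

**Theorem 2.** *For an arbitrary sequence of designs $(\mathscr T_n)$ with learning set size $g$, the following are equivalent.*

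1. *For every $\mathscr Z$, every $P$ and every kernel that is continuous $P^{g+1}$-almost everywhere, $\widehat\Theta_n\to\Theta$ almost surely.*
2. *A pattern of independent fair signs is almost surely balanced along $(\mathscr T_n)$.*
3. *There are matchings $M_1,M_2,\dots$ with $|M_j|/\log j\to\infty$ such that every sign pattern $y$ with $\beta_{M_j}(y)\to0$ is balanced along $(\mathscr T_n)$.*

*Proof.* (1) ⟹ (2): Take $Z_i=(x_i,x_{-i})$. For each $c$, apply (1) to the indicator that the block $S\cup\{-a\}$ has exactly $c$ plus signs.

(2) ⟹ (1): Let $\phi,\psi$ be measurable functions on $\mathscr Z$ with mean zero and absolute value at most $1/2$. Given the data, draw the pairs $(x_i,x_{-i})$ independently, assigning to $(s,t)\in\{-1,1\}^2$ the probability

$$\tfrac14\big(1+s\,\phi(Z_i)+t\,\psi(Z_i)\big).$$

Unconditionally, $x$ is a pattern of independent fair signs. Put $y_i=\phi(Z_i)$ and $y_{-i}=\psi(Z_i)$. No block contains both $i$ and $-i$, so

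$$A_{n,d}(y)=\mathbb E\big(A_{n,d}(x)\mid Z_1,Z_2,\dots\big).$$

This tends to zero almost surely by conditional dominated convergence. For the kernel $(1+\psi(Z_a))\prod_{i\in S}(1+\phi(Z_i))$, we conclude that

$$\widehat\Theta_n=1+\sum_{d=1}^k\binom kdA_{n,d}(y)\to1=\Theta.$$

Fix a finite measurable partition of $\mathscr Z$. After rescaling, the law holds for all kernels $f^{\otimes g}\otimes f'$ in which $f$ and $f'$ are constant on cells and uniformly close to $1$. By polarization, these span all kernels that are constant on products of cells.

Now take the partitions generated by the first $r$ sets of a countable base of $\mathscr Z$. Let $\Gamma_r^-$ and $\Gamma_r^+$ be the infimum and supremum of $\Gamma$ over products of cells. They enclose $\Gamma$, obey the Strong Law, and converge to $\Gamma$ at its points of continuity. Thus $\mathbb E(\Gamma_r^+-\Gamma_r^-)\to0$, and (1) follows.

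(3) ⟹ (2): The bias $\beta_{M_j}(x)$ is an average of $|M_j|$ independent fair signs. By [7], it exceeds $\eta$ in absolute value with probability at most $2\exp(-\eta^2|M_j|/2)$. This is summable for every $\eta>0$.

(2) ⟹ (3): By dominated convergence, $\mathbb E\sup_{n\ge N}\max_d|A_{n,d}(x)|\to0$ as $N\to\infty$. Hence we can choose $N_2<N_3<\cdots$ such that Theorem 1 applies to the family $\{\mathscr T_n:N_l\le n<N_{l+1}\}$, with $R=l2^l$ and with each $\varepsilon\in\{1/2,\dots,1/l\}$. Call the resulting finitely many matchings those of *stage* $l$.

List the matchings of all stages. To make sure that the list is infinite, add $\{\{1\},\dots,\{j\}\}$ for every $j$. By (7), the sum of $e^{-|M|/R}$ over the list is finite for every fixed $R$. Sort the list by size. Then $je^{-|M_j|/R}$ is bounded in $j$ for every $R$, which means that $|M_j|/\log j\to\infty$.

Suppose that $\beta_{M_j}(y)\to0$, and fix $\varepsilon=1/r$ with $r\ge2$. The tolerance $\eta$ in Theorem 1 does not depend on $R$. For large $l$, all matchings of stage $l$ therefore have $|\beta_M(y)|\le\eta$. It follows that $\max_d|A_{n,d}(y)|\le\varepsilon$ for all large $n$. □

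*Remark 1.* The indicators used for (1) ⟹ (2) are misclassification losses: the predictor takes four values, the label is always $0$, and the classifier outputs the indicator. So a design that is strongly consistent for these $g+2$ classifiers, under one distribution, is strongly consistent for all the procedures and distributions in (1).

**Corollary 1.** *For test-complete designs, Theorem 2 remains true when $I=\mathbb N$, $k=g$, and the blocks are the learning sets.*

*Proof.* Let $\bar\Gamma(S)$ be the conditional mean of $\Gamma(S;a)$ given the learning observations. If $\Gamma$ is continuous almost everywhere, then so is $\bar\Gamma$, by Fubini's theorem and dominated convergence. By [7] and a union bound over at most $n^g$ learning sets, the difference between $\widehat\Theta_n$ and the average of $\bar\Gamma(S)$ tends to zero almost surely. The proof of Theorem 2 applies to this average with the test indices omitted. □

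*Remark 2.* The proof of (2) ⟺ (3) works for any sequence of weightings. For $k=1$, it concerns a non-negative summability matrix whose rows are finitely supported and sum to one. Such a matrix has the Borel property exactly when it sums to zero every sign sequence that some sequence of plain averages satisfying Hill's condition [4] sums to zero. In this linear case, the substance of the statement comes from [1].

## 5. The Law of the Iterated Logarithm

5.1. **The deviation vectors.** In this section, designs are test-complete and kernels need not be continuous. For a non-empty finite $B\subset\mathbb N$, let $p_n(B)$ be the fraction of learning sets that contain $B$. Put

$$\Delta_n(B)=\begin{cases}p_n(B)-g/n,&B=\{i\}\text{ with }i\le n,\\ p_n(B),&\text{otherwise.}\end{cases}$$

We regard $\Delta_n$ as a vector in $\ell^2$. If $f_{c,n}$ is the number of ordered pairs of learning sets with overlap $c$, then

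$$\|\Delta_n\|_2^2=\sum_Bp_n(B)^2-\frac{g^2}n=\frac1{K_n^2}\sum_{c=1}^g(2^c-1)f_{c,n}-\frac{g^2}n.$$

**Assumption 1.** *We have $n\|\Delta_n\|_2^2\to0$ and $\max_ip_n(\{i\})=O\big(n^{-1/2}(\log n)^{-5}\big)$.*

Since $K_n^{-2}\sum_ccf_{c,n}\ge g^2/n$, the first part is equivalent to conditions (25) and (26) of [3], which give the Central Limit Theorem there. It already implies $\max_ip_n(\{i\})=o(n^{-1/2})$.

By the Hoeffding decomposition [5, 6],

$$\Gamma(S;a)-\Theta=\sum_{\emptyset\ne B\subset S\cup\{-a\}}\Gamma_B.$$

Here $\Gamma_B$ is a uniformly bounded function of the observations indexed by $B$, has mean zero in each of them, and does not otherwise depend on $(S,a)$. Put $\chi(Z_i)=g\Gamma_{\{i\}}+\Gamma_{\{-i\}}$ and $\sigma^2=\mathbb V(\chi(Z_1))$. This is the limit of $n$ times the variance of the leave-$p$-out estimator [3, (6)]. We write

$$X_n:=\widehat\Theta_n-\Theta-\frac1n\sum_{i\le n}\chi(Z_i)=\sum_Bc_n(B)\,\Gamma_B.$$

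For non-empty $B\subset\mathbb N$ and $a\le n$ outside $B$, the coefficients satisfy

$$c_n(B)=\Delta_n(B),\qquad c_n(\{-a\})=-\frac{\Delta_n(\{a\})}{n-g},\qquad0\le c_n(B\cup\{-a\})\le\frac{p_n(B)}{n-g}.$$

The coefficients involving a test index thus have squares summing to $O(n^{-2})$. Each $\Gamma_B$ is orthogonal to all but boundedly many others, and those with $B\subset\mathbb N$ are mutually orthogonal. Therefore

$$X_n=\sum_{B\subset\mathbb N}\Delta_n(B)\,\Gamma_B+X_n',\qquad\mathbb V(X_n')=O(n^{-2}).\tag{10}$$

5.2. **Gaussian comparison.** Let $N$ be a large power of two. Maxima over $n$ refer to $N\le n<2N$, and constants $C$ do not depend on $N$. Let $(G_n)$ be a centered Gaussian vector with the covariance of $(X_n)$.

**Lemma 3.** *Under Assumption 1, for every real $t$,*

$$\mathbb P\big(\max|X_n|>t+2N^{-1/2}\big)\le\mathbb P\big(\max|G_n|>t\big)+C(\log N)^{-2}.$$

*The same holds with $X$ and $G$ interchanged.*

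*Proof.* Adjoin the negatives of all coordinates, so that $X$ and $G$ have $2N$ coordinates and the absolute values can be dropped. Let $w_n(i)$ be the sum of $|c_n(B)|$ over the sets $B$ that involve observation $i$. It is at most $C(p_n(\{i\})+1/n)$ for $i\le n$ and vanishes otherwise. Hence

$$\sum_iw_n(i)^2\le\frac CN,\qquad w_n(i)\le\theta:=CN^{-1/2}(\log N)^{-5}.$$

As in [2], put $\kappa=\sqrt N\log(2N)$ and $F(v)=\kappa^{-1}\log\sum_ne^{\kappa v_n}$. Let $u(v)=J(\sqrt N(F(v)-t)-1)$, where $J$ is a fixed smooth function rising from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Then

$$\mathbb 1_{\max v>t+2N^{-1/2}}\le u(v)\le\mathbb 1_{\max v>t}.$$

It suffices to show that $|\mathbb Eu(X)-\mathbb Eu(G)|\le C(\log N)^{-2}$.

The numbers $s_n=\partial_nF$ are non-negative, sum to one, and satisfy $\partial_{n'}s_n=\kappa s_n(\mathbb 1_{n=n'}-s_{n'})$. They change by a factor at most $e^2$ when $v$ moves by $1/\kappa$ in the maximum norm. It follows that $\sum|\partial_{nn'}u|\le C\kappa^2$. It also follows that there are numbers $D_{nn'n''}(v)$, with sum at most $C\kappa^3$, that bound $|\partial_{nn'n''}u|$ throughout the $1/\kappa$-neighborhood of $v$.

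With sums over the sets $B$ that involve observation $i$, define

$$Y_{n,i}=\sum c_n(B)\,\Gamma_B,\qquad Y^*_{n,i}=\sum\frac{c_n(B)}{|B|}\,\Gamma_B,\qquad\Sigma_{nn'}=\sum_iY^*_{n,i}Y_{n',i}.$$

Both $Y_{n,i}$ and $Y_{n,i}^*$ are bounded by $Cw_n(i)$, which is at most $1/\kappa$ for large $N$. We have $X_n=\sum_iY^*_{n,i}$. Moreover, $Y^*_{n,i}$ has mean zero in $Z_i$, while $X-Y_{\cdot,i}$ does not depend on $Z_i$. In particular, $\mathbb E\,\Sigma_{nn'}=\operatorname{Cov}(X_n,X_{n'})$.

Take $G$ independent of $X$, and put $V_\tau=\sqrt\tau X+\sqrt{1-\tau}\,G$. Then

$$\mathbb E\big[Y^*_{n,i}\,\partial_nu(V_\tau-\sqrt\tau\,Y_{\cdot,i})\big]=0.$$

Expand this identity around $V_\tau$ by Taylor's formula, sum over $i$ and $n$, and use Gaussian integration by parts for $G$. The result is

$$\Big|\frac d{d\tau}\mathbb E\,u(V_\tau)\Big|\le C\kappa^2\,\mathbb E\max_{n,n'}|\Sigma_{nn'}-\mathbb E\,\Sigma_{nn'}|+C\kappa^3\max_{n,n',n''}\sum_iw_n(i)w_{n'}(i)w_{n''}(i).$$

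The last maximum is at most $C\theta/N$.

Changing $Z_j$ changes $(Y_{n,i})_i$ and $(Y^*_{n,i})_i$ by at most $Cw_n(j)$ in $\ell^1$. So it changes $\Sigma_{nn'}$ by at most $C\theta(w_n(j)+w_{n'}(j))$. By McDiarmid's inequality [9], the expected maximum above is at most $C\theta\sqrt{\log N/N}$. The derivative is therefore bounded by $C\theta\sqrt N(\log N)^3\le C(\log N)^{-2}$. □

5.3. **The criterion.** Put $\lambda_n=\sqrt{2\log\log n/n}$.

**Theorem 3.** *For test-complete designs satisfying Assumption 1, the following are equivalent.*

1. *For every $P$ and every kernel, $\limsup_n|\widehat\Theta_n-\Theta|/\lambda_n=\sigma$ almost surely.*
2. *As $N\to\infty$ through the powers of two, $\gamma_2(\{\Delta_n:N\le n<2N\})=o(\lambda_N)$.*

*Proof.* Write $\gamma(N)$ for the quantity in (2). Realize $G_n$ as the sum of jointly Gaussian analogues of the two terms in (10). The second term contributes $O(\sqrt{\log N}/N)$ to the expected maximum. The increments of the first have standard deviation at most $C\|\Delta_n-\Delta_{n'}\|_2$. The majorizing measure theorem and Assumption 1 give

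$$\mathbb E\max|G_n|\le C\gamma(N)+o(N^{-1/2}).\tag{11}$$

Since $\max\mathbb V(G_n)=o(1/N)$, Gaussian concentration shows that, for every $\varepsilon>0$ and all large $N$,

$$\mathbb P\Big(\big|\max|G_n|-\mathbb E\max|G_n|\big|>\varepsilon\lambda_N\Big)\le(\log N)^{-2}.\tag{12}$$

(2) ⟹ (1): By (11), (12) and Lemma 3, we have $\mathbb P(\max|X_n|>3\varepsilon\lambda_N)\le C(\log N)^{-2}$ for large $N$. This is summable over the powers of two, so $X_n=o(\lambda_n)$ almost surely. The Hartman–Wintner law for $\sum\chi(Z_i)$ gives (1).

(1) ⟹ (2): Let the $Z_i$ be fair signs and take

$$\Gamma(S;a)=\prod_{i\in S}(1+Z_i)-1-gZ_a.$$

Then $\chi=0$, so (1) says that $X_n=o(\lambda_n)$ almost surely. By Lemma 3, $\max|G_n|/\lambda_N\to0$ in probability. By (12), $\mathbb E\max|G_n|=o(\lambda_N)$.

For this kernel, the $\Gamma_B$ with $B\subset\mathbb N$ are orthonormal. The lower bound in the majorizing measure theorem therefore gives

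$$\gamma(N)\le C_0\,\mathbb E\max|G_n|+O\big(\sqrt{\log N}/N\big)=o(\lambda_N).\qquad\square$$

## 6. Three illustrations

All designs in this section are test-complete with $g=2$, so their learning sets are the edges of a graph. A list of graphs defines a design sequence: we go through the list, and repeat the current graph whenever the next one does not yet fit into $\{1,\dots,n\}$. Finitely many initial designs may be chosen arbitrarily.

**Example 1** (Overlap frequencies and replication numbers do not decide). For $m=1,2,\dots$, list all perfect matchings of $\{1,\dots,2m\}$. Form a second list by replacing each of them with $\{1,2\},\dots,\{2m-1,2m\}$. At every $n$, the two designs are isomorphic and give each observation the same weight.

The second sequence satisfies the criterion of Corollary 1. For each $m$, take its own graph and the singletons of $\{1,\dots,2m\}$ as matchings. The first sequence does not. Under every sign pattern, some perfect matching has at least $m-1$ edges with equal signs, so no pattern is balanced.

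**Example 2** (Few matchings can control many designs, and continuity is needed). Call a non-empty graph on $\{1,\dots,m\}$ *$l$-good* if

$$|A_1(y)-\bar y|\le1/l\quad\text{and}\quad|A_2(y)-\bar y^2|\le1/l$$

for all $y\in\{-1,1\}^m$, where $\bar y$ is the mean of $y$. Put $q_l=2^{l+1}$. By [7] and a union bound over $y$, the random graph with edge probability $1/q_l$ is $l$-good with probability tending to one as $m\to\infty$. Choose $m_l\ge l$ so that this probability exceeds $1-2^{-l}$.

For $l=1,2,\dots$, list all $l$-good graphs on $\{1,\dots,m_l\}$. The criterion holds with one matching for each $l$, namely the singletons of $\{1,\dots,m_l\}$.

Nevertheless, the Strong Law fails for a measurable kernel. Let an observation be a sequence $(z^l)_l$ of independent uniform vectors $z^l\in\mathbb F_{q_l}^{D_l}$, with $D_l\ge2$. Let $\Gamma=1$ if the two learning observations satisfy $z_1^l\cdot z_2^l=0$ for some $l$, and $\Gamma=0$ otherwise. Then $\Theta\le\sum_l(q_l^{-1}+q_l^{-2})<1$.

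The scalar products of a uniform vector with linearly independent vectors are independent and uniform. As $D_l\to\infty$, the orthogonality graph of $Z_1^l,\dots,Z_{m_l}^l$ thus converges in law to the random graph above. For large $D_l$ it is $l$-good with probability at least $1-2^{1-l}$. Almost surely, it occurs in the list for all large $l$. Hence $\limsup\widehat\Theta_n=1>\Theta$.

**Example 3** (The iterated logarithm can cost more fits). For each large power of two $N$, take an integer $r_N\le\sqrt N/4$, with $r_N\to\infty$. Choose $\lfloor\sqrt N\rfloor$ disjoint subsets of $\{1,\dots,N/4\}$, each of size $r_N$. Let $D_n$ run cyclically through them as $N\le n<2N$. The learning sets are the pairs $\{i,i+d\}$ with $d\in D_n$, read modulo $n$.

These designs are equireplicate, with $K_n=nr_N$ and $\|\Delta_n\|_2^2=1/K_n$. So Assumption 1 holds, however slowly $r_N$ grows.

At least three quarters of the learning sets do not wrap around modulo $n$. If $D_n\ne D_{n'}$, none of these belongs to the design for $n'$, and so $\|\Delta_n-\Delta_{n'}\|_2^2\ge3/(4K_n)$. Sudakov's inequality and the union bound for Gaussian maxima now show that $\gamma(N)$ is of exact order $\sqrt{\log N/(Nr_N)}$. By Theorem 3, the Law of the Iterated Logarithm holds for all kernels if and only if

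$$\frac{K_n\log\log n}{n\log n}\to\infty.$$
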